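# One channel suffices for a universal rotation equivariant point-cloud network

Claude

*Autonomous unpublished manuscript*

## Abstract

The point-cloud network $\mathcal F(K,C)$ of Finkelshtein, Baskin, Maron and Dym is universal when its tensor order $K$ and its number of channels $C$ both grow. We ask how many channels it needs. To express all polynomials of degree $K$, it needs $\exp((\kappa+o(1))K^{3/4})$ channels, where $\kappa=2\pi/(3\cdot30^{1/4})$. To be universal, it needs one. This holds without activations or a readout network, and with all weights except the skip weights fixed in advance. We also find the sharp approximation rates of this frozen model. They show that normalizing the scale of the input reduces the required order exponentially.

## 1 Introduction

Many networks for 3D point clouds obtain equivariance by computing with tensors. Dym and Maron (2021) proved that such networks can approximate every continuous equivariant function. Finkelshtein et al. (2022) reduced the construction to a U-shaped network $\mathcal F(K,C)$, which climbs to order $K$ by tensor products and returns by contractions. They showed that for even $K$, some number $C(K)$ of channels suffices to express all equivariant polynomials of degree at most $K$. Their proof writes the target as a sum and spends a channel on each summand.

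The role of the order is now well understood: Hordan et al. (2026) showed that invariants of degree $\Theta(n^2)$ are necessary and sufficient to separate clouds of $n$ points. Width has mostly been studied for networks with activations. Kidger and Lyons (2020) proved universality of narrow networks whose width exceeds the input dimension. Universal Deep Sets need an embedding dimension that grows with $n$ (Wagstaff et al., 2022; Syed et al., 2026). Dym et al. (2026) separate point clouds by narrow message passing with analytic activations. Siegel et al. (2026) proved approximation rates for ReLU networks with frame averaging, and asked for rates for other rotation equivariant models. We know of no estimate of $C(K)$, and of no universality result for $\mathcal F(K,C)$ with bounded $C$.

The case $C=1$ looks unpromising. There is no spare channel in which to start a new summand, so the output is a single Horner scheme, whose higher terms all pass through the layers that computed the lower ones. The size of the tensors offers no way around this, since on collinear clouds each hidden tensor is a single number.

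We show that one channel is nevertheless universal. On normalized clouds it is also as economical as any number of channels, up to a logarithmic factor, when size is measured by the number of nonzero weights. Finally, we determine $\log C(K)$ asymptotically. It is half of what one channel per basis polynomial would give.

Several tools are borrowed. Recovering polynomials as limits of nearly constant functions goes back to de Boor and Ron (1990) and Mhaskar (1996). Related limits give very narrow algebraic computations their power (Bringmann et al., 2018; Kumar, 2020). Our radial estimates use incomplete polynomials (Lorentz, 1977) and the Hardy space proof of Müntz's theorem, with the matrix Blaschke products of Potapov (1955). Square-root savings from splitting monomials in two appear in Lovett (2011).

### 1.1 Preliminaries

**Group actions and equivariance.** Let $n\ge3$. Translations are removed by centering, so inputs lie in
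$$\mathcal X=\{X\in\mathbb R^{3\times n}:\textstyle\sum_jX_j=0\}.$$
Let $\mathbb B$ and $\mathbb S$ be the unit ball and unit sphere of $\mathcal X$ in the Frobenius norm, and write $\hat X=X/\|X\|$. Clouds in $\mathbb S$ are called *normalized*. Invariance and equivariance of functions on $\mathcal X$ refer to $G=O(3)\times S_n$. The quotient $\mathbb S/G$ has dimension
$$m=3n-7.$$

**Tensor representations.** Let $\mathcal T_k=(\mathbb R^3)^{\otimes k}$, and let $C_{a,b}:\mathcal T_k\to\mathcal T_{k-2}$ contract indices $a$ and $b$. Outputs lie in $\mathcal T_r^n$ with $r\in\{0,1\}$, so they assign a scalar or a vector to each point. The *moments* of $X$ are $M_k=\sum_jX_j^{\otimes k}$. Note that $M_1=0$, that $\operatorname{tr}M_2=\|X\|^2$, and that $\|M_k\|\le1$ on $\mathbb S$.

**Equivariant polynomials.** We use three classical facts (Weyl, 1939).

- (F1) The $O(3)$-equivariant linear maps $\mathcal T_k\to\mathcal T_r$ are spanned by compositions of contractions.
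- (F2) Permutation invariant polynomials are polynomials in the entries of the moments.
- (F3) The invariant polynomials form a finitely generated ring, over which the equivariant polynomials form a finitely generated module.

The $j$-th output of an equivariant polynomial is symmetric in the other points. Apply (F2), average over $O(3)$, and apply (F1). This shows, as in Dym and Maron (2021), that the homogeneous equivariant polynomials of degree $k$ are spanned by the contractions to order $r$ of
$$X_j^{\otimes s}\otimes M_{\lambda_1}\otimes\dots\otimes M_{\lambda_l},\qquad s+\lambda_1+\dots+\lambda_l=k.\tag{1}$$
In particular $k\equiv r\pmod 2$. For invariant polynomials only $s=0$ is needed.

## 2 Method

### 2.1 Setup and overview

We begin with a one-channel network that computes powers of $\|X\|^2$, cut it into blocks, and perturb each block slightly. On $\mathbb S$, each block then multiplies by a function close to $1$, and the skip connections read off the partial products. The main step is to show that $N$ generic partial products span, in the limit of small perturbations, an $N$-dimensional space containing all polynomials of low degree.

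### 2.2 Equivariant layers

We use the basic model of Finkelshtein et al. (2022), without its optional ReLU and nearest-neighbor layers.

**Ascending layers** act on each channel, with separate weights, by
$$V_j\mapsto\alpha\,X_j\otimes V_j+\alpha'\sum_iX_i\otimes V_i.$$
This is a linear reparametrization of the original layer. We call $(\alpha,\alpha')=(1,0)$ *local* and $(0,1)$ *pooling*. These two choices suffice to build every tensor (1).

**Descending layers** act on each channel, with separate weights, by $V_j\mapsto\sum_{a<b}\beta_{ab}C_{a,b}V_j$.

**Linear layers** form linear combinations of channels.

### 2.3 Architecture

Denote these layers by $\mathcal A,\mathcal D,\mathcal L$. For $K\ge2$ with $K\equiv r\pmod2$, the network computes
$$U^{(0)}=1,\qquad U^{(k)}=\mathcal L\mathcal A_kU^{(k-1)},\qquad V^{(K)}=U^{(K)},\qquad V^{(k-2)}=\mathcal L\big(\mathcal D_kV^{(k)},U^{(k-2)}\big).$$
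The class $\mathcal F(K,C)$ consists of the first channels of $V^{(r)}$ obtainable with $C$ channels.

**Backbones.** When $C=1$, we call the ascending and descending weights the *backbone*. Omitting the linear layers, a backbone defines *features*
$$\psi_k=\mathcal D_{r+2}\mathcal D_{r+4}\cdots\mathcal D_kU^{(k)},\qquad k=r,r+2,\dots,K,$$
where $\psi_k$ is homogeneous of degree $k$. The linear layers of the descending path can produce any combination $\sum_kc_k\psi_k$. We call the $c_k$ *skip weights*.

**Blocks.** A *block* of even length $L$ consists of $L$ ascending layers, the last of which is pooling, and $L/2$ descending layers leading from $\mathcal T_{L+r}$ to $\mathcal T_r$.

On input $1$, the first $L-2+r$ ascending layers produce tensors $H_j$. All $L$ of them produce a tensor $B$ that is independent of $j$. The *readout* $\phi_j$ of the block is the image of $H_j$ under the last $L/2-1$ descending layers. Its *transfer operator* $T=T(X)$ sends $v\in\mathcal T_r$ to the image of $v\otimes B$ under all the descending layers.

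Blocks can be stacked. If blocks $1,\dots,t-1$ have total length $q$, then block $t$ supplies the next $L$ ascending layers. It also supplies the descending layers from order $q+L+r$ to order $q+r$, which leave the last $q$ indices untouched. Since $U_j^{(q+L-2+r)}=H_j\otimes B_{t-1}\otimes\dots\otimes B_1$, the features of the stack include
$$y_t=T_1T_2\cdots T_{t-1}\phi_t.\tag{2}$$
For $r=0$ they also include the invariant function $\psi_q=T_1\cdots T_{t-1}$.

The *trivial block* alternates local and pooling layers, and always contracts with $C_{r+1,r+2}$. It has $B=M_2^{\otimes L/2}$ and $T=\|X\|^LI$.

## 3 Theoretical properties

All proofs are in the appendix. Our first result removes the limit $C\to\infty$ from the universality theorem.

**Theorem 3.1.** *For each $r\in\{0,1\}$ there is an infinite one-channel backbone with the following property. For every $n\geq 3$, every continuous equivariant map $\mathcal X\to\mathcal T_r^n$ is a limit of finite combinations of its features, uniformly on compact sets. In particular, $\bigcup_K\mathcal F(K,1)$ is universal.*

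The backbone depends neither on the target nor on $n$, so fitting this model is linear regression. The next result gives the order needed for a prescribed accuracy. Its constants depend on $n$.

**Theorem 3.2 (informal).** *To approximate all invariant 1-Lipschitz functions within $\varepsilon$, the best frozen one-channel backbone needs order $\Theta(\varepsilon^{-m})$ on $\mathbb S$, and order $\exp(\Theta(\varepsilon^{-m}))$ on $\mathbb B$. On $\mathbb S$, allowing any number of channels and training all weights saves at most a logarithmic factor in the number of nonzero weights.*

Exact expression behaves differently. For even $K$, let $C(K)$ be the least $C$ such that, for every $n$, the class $\mathcal F(K,C)$ contains all equivariant polynomials $\mathcal X\to\mathbb R^n$ of degree at most $K$.

**Theorem 3.3.** *As $K\to\infty$,*
$$\log C(K)=(\kappa+o(1))K^{3/4},\qquad\kappa=\frac{2\pi}{3\cdot30^{1/4}}\approx0.895.$$

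## 4 Conclusion and future work

The network needs many channels to express all polynomials at the least possible order, and only one to approximate them at a higher order. These are statements about expressive power. Our one-channel networks have high order and very large skip weights, and we do not propose them for training. Their optimality is relative to this architecture: deep ReLU networks attain about half the exponent in the number of parameters (Siegel et al., 2026).

We have not determined the least order of a one-channel network when all its weights are trained. In particular, we do not know whether training avoids the exponential cost on $\mathbb B$.

## A Partial product proofs

We first prove a lemma that does not involve point clouds. Consider polynomials in a parameter vector $\theta$,
$$T(\theta)=I+\sum_{\mu\ne0}\theta^\mu T_\mu,\qquad\phi(\theta)=\sum_\mu\theta^\mu\phi_\mu,$$
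where the $\phi_\mu$ lie in a real normed space and the $T_\mu$ are linear operators on it, not necessarily commuting.

A *word* is a vector $T_{\mu_1}\cdots T_{\mu_s}\phi_{\mu_0}$ with $s\ge0$ and $\mu_1,\dots,\mu_s\ne0$. Its *weight* is $\sum_{i=0}^s|\mu_i|$. Let $F_w$ be the span of the finitely many words of weight at most $w$, and put $F_{-1}=0$.

**Lemma A.1.** *Fix $W$ and let $N=\dim F_W$. There is a nonzero polynomial in $(\theta_1,\dots,\theta_N)$, of degree at most $NW$, outside whose zero set the following holds. As $\eta\to0$, every element of $F_W$ is within $O(\eta)$ of the span of*
$$y_t(\eta)=T(\eta\theta_1)\cdots T(\eta\theta_{t-1})\phi(\eta\theta_t),\qquad t=1,\dots,N.$$

*Proof.* Let $\bar F=\bigoplus_{w\le W}F_w/F_{w-1}$, which has dimension $N$. Since $T_\mu F_w\subset F_{w+|\mu|}$, each $T_\mu$ induces an operator $\bar T_\mu$ on $\bar F$ that raises the grade by $|\mu|$, with grades above $W$ set to zero. Let $\bar\phi_\mu$ be the class of $\phi_\mu$ in grade $|\mu|$. Define $\bar T(\theta)$ and $\bar\phi(\theta)$ by the same formulas as before. The barred words span $\bar F$, and $\bar T(\theta)$ is unipotent, hence invertible. For all $t\ge1$ put
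$$\bar y_t=\bar T(\theta_1)\cdots\bar T(\theta_{t-1})\bar\phi(\theta_t).$$

*Generic independence.* Let $k$ be the largest integer such that $\bar y_1,\dots,\bar y_k$ are independent for some parameters, and hence for almost all. Then $\bar y_{k+1}\in\operatorname{span}(\bar y_1,\dots,\bar y_k)$ almost everywhere. Apply this to the shifted parameters $\theta_{s+1},\theta_{s+2},\dots$ and multiply by $\bar T(\theta_1)\cdots\bar T(\theta_s)$. We get
$$\bar y_{s+k+1}\in\operatorname{span}(\bar y_{s+1},\dots,\bar y_{s+k})$$
almost everywhere. By induction, $\bar y_1\wedge\dots\wedge\bar y_k\wedge\bar y_t$ vanishes almost everywhere for each $t>k$. Being a polynomial, it vanishes identically.

Now fix $\theta_1,\dots,\theta_k$ so that $\bar y_1,\dots,\bar y_k$ are independent, and let $Y$ be their span. Then $\bar y_t\in Y$ for all $t>k$ and all $\theta_{k+1},\dots,\theta_t$. Taking coefficients in these variables shows that $Y$ contains the image of every barred word under the invertible operator $\bar T(\theta_1)\cdots\bar T(\theta_k)$. Thus $Y=\bar F$ and $k=N$.

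*The limit.* Choose words $e_1,\dots,e_N$, of weights $w_i\le W$, whose classes form a basis of $\bar F$. Those with $w_i\le w$ form a basis of $F_w$. Write $y_t(\eta)=\sum_w\eta^wy_{t,w}$, where $y_{t,w}\in F_w$. Expanding the terms with $w\le W$ gives
$$y_t(\eta)=\sum_i\Gamma_{ti}(\eta)\,\eta^{w_i}e_i+\sum_{w>W}\eta^wy_{t,w}$$
for a polynomial matrix $\Gamma(\eta)$. Row $t$ of $\Gamma(0)$ is the coordinate vector of $\bar y_t$. So $\det\Gamma(0)$ is a nonzero polynomial in the parameters, of degree $\sum_iw_i\le NW$. Where it does not vanish,
$$\eta^{-w_i}\sum_t\big(\Gamma(\eta)^{-1}\big)_{it}\,y_t(\eta)=e_i+O(\eta).\tag{3}$$
This proves the lemma. ∎

We apply the lemma to blocks. Until the proof of Theorem 3.3, constants may depend on $n$.

**Proposition A.2.** *Fix $n$ and $r$. There are an even $L$ and a constant $c$ such that, for all $D\ge2$ and $0<\xi\le1/2$, some stack of $N\le cD^m$ blocks of length $L$ has the following properties.*

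*(a) Every product $T_1\cdots T_t$ is within $\xi$ of $I$ in operator norm, on normalized clouds of any size.*

*(b) On $\mathbb S$, every equivariant polynomial $p$ of degree at most $D$ and supremum norm at most $1$ is within $\xi$ of a combination $\sum_tc_ty_t$ of the features (2), with $\sum_t|c_t|\le\xi^{-D^c}$.*

*The same statement holds for $r=0$, invariant $p$, and $y_t=T_1\cdots T_{t-1}$.*

*Proof.* By (F3), choose an even $L$ such that the invariant ring and the equivariant module have homogeneous generators of degree at most $L-2$. Take the trivial block of length $L$, and add a free parameter to each weight outside its last ascending layer. This defines $T(\theta)$ and $\phi(\theta)$, of degree at most $2L$ in $\theta$. We work in the space of equivariant polynomials restricted to $\mathbb S$, where $T(0)=I$. For the invariant statement, replace $\phi(\theta)$ by $1$.

*The size of $F_W$.* On $\mathbb S$, degrees can be raised freely by multiplying by $\|X\|^2$. Hence, by (1), the span of the $T(\theta)$ contains multiplication by every ring generator, and the span of the $\phi(\theta)$ contains every module generator. A polynomial of degree at most $D$ is a combination of products of one module generator and at most $D$ ring generators. It therefore lies in $F_W$ for $W=2L(D+1)$.

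Conversely, every word of weight at most $W$ agrees on $\mathbb S$ with a homogeneous equivariant polynomial of degree $L(W+1)+r$. These polynomials form one graded piece of a finitely generated module over a ring of dimension $m+1$. So $N=\dim F_W=O(D^m)$.

Use the blocks with parameters $\eta\theta_1,\dots,\eta\theta_N$ from Lemma A.1. For small $\eta$, this gives the approximation in (b). It also gives (a): since $\|M_k\|\le1$ on normalized clouds, $\|T(\theta)-I\|=O(\|\theta\|)$ near $\theta=0$, uniformly in the cloud size.

*The size of the coefficients.* Since $\det\Gamma(0)$ has degree at most $NW$, we may choose the $\theta_t$ with integer entries in $[0,NW]$. Multiply the $e_i$ and $y_{t,w}$ by powers of $\|X\|^2$, so that they become forms in $X_1,\dots,X_{n-1}$ of a common degree $W^{O(1)}$. Each form has $W^{O(1)}$ integer coefficients of $W^{O(1)}$ bits. For forms of this degree, the largest coefficient and the supremum norm on $\mathbb S$ agree up to a factor $2^{W^{O(1)}}$.

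Cramer's rule and Hadamard's inequality now give a common bound $A=2^{W^{O(1)}}$ for the coefficients of $\Gamma(\eta)$, the entries of $\Gamma(0)^{-1}$, the norms of the $y_{t,w}$, and the coordinates of $p$ in the basis $(e_i)$. Thus $\eta=\xi A^{-O(1)}$ is small enough. By (3), $\sum_t|c_t|\le A^{O(1)}\eta^{-W}\le\xi^{-D^c}$. ∎

## B Expressive power proofs

### Universality with one channel

*Proof of Theorem 3.1.* Features are homogeneous, so it suffices to work on $\mathbb B$. At $X=0$, an equivariant map vanishes if $r=1$, and equals a multiple of $\psi_0=1$ if $r=0$. It therefore suffices to approximate maps that vanish near $0$.

*Step 1: one target.* Let $g$ be continuous, equivariant and zero near $0$. By the Weierstrass theorem and averaging over $G$, we can approximate $g$ by $\chi(\|X\|)p(X)$, where $p$ is an equivariant polynomial and $\chi$ is a continuous cutoff vanishing near $0$.

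Apply Proposition A.2 to the homogeneous parts of $p$, and put $\rho=\|X\|^L$. This approximates $g$ by $\sum_{t\le N}g_t(\rho)y_t(X)$ with $g_t\in C[0,1]$. We may then replace the $g_t$ by polynomials. So it remains to approximate finitely many functions $\rho^sy_t$, with $s\ge0$, using a single stack.

Follow the $N$ blocks by $R-N$ trivial blocks of length $L$, and repeat this period many times. The transfer operator of one period is
$$\Pi(X)=\rho^R\,\pi(\hat X),\qquad\pi=T_1\cdots T_N,\qquad\|\pi(\hat X)-I\|\le\tfrac12.$$
By (2), the features include $\Pi^iy_t$ for all $i$ below the number of repetitions.

On $\mathbb B$ we have $\|\Pi-I\|\le1-\rho^R/2\le1$. Also $\sum_i\left|\binom\sigma i\right|<\infty$ for $\sigma\ge0$. Hence the binomial series
$$\sum_{i\ge0}\binom{s/R}{i}(\Pi-I)^iy_t=\Pi^{s/R}y_t=\rho^s\,\pi(\hat X)^{s/R}\,y_t$$
converges uniformly on $\mathbb B$, with principal matrix powers. As $R\to\infty$, the right side tends uniformly to $\rho^sy_t$. So we first choose $R$ large, and then the number of repetitions.

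*Step 2: all targets.* For each $n$, choose a countable dense set of targets vanishing near $0$. List all triples consisting of $n$, such a target $f$, and a tolerance $1/l$. We treat them in order, appending finitely many blocks each time.

Let $Q$ be the product of the transfer operators used so far. It is equivariant and bounded on $\mathbb B$. By Proposition A.2(a), it is invertible at every nonzero cloud of every size. Thus $g=Q^{-1}f$ is continuous, equivariant and zero near $0$. Append the stack that Step 1 provides for $g$. By (2), its features are multiplied by $Q$, so they approximate $f$ as closely as required. Later blocks do not change these features. ∎

### Approximation rates

Here $K$ is even, and the output of the network is averaged over the points. Let $\mathrm{Lip}(\Omega)$ be the set of invariant 1-Lipschitz real functions on $\Omega$. Let $K(\Omega,\varepsilon)$ be the least order of a backbone whose averaged features span a space within uniform distance $\varepsilon$ of every $f\in\mathrm{Lip}(\Omega)$.

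**Theorem B.1 (formal version of Theorem 3.2).** *Fix $n\ge3$. As $\varepsilon\to0$:*

1. *$K(\mathbb S,\varepsilon)=\Theta(\varepsilon^{-m})$, and the upper bound is attained with $O(\varepsilon^{-m})$ nonzero weights.*
2. *$\log K(\mathbb B,\varepsilon)=\Theta(\varepsilon^{-m})$.*
3. *For some $f\in\mathrm{Lip}(\mathbb S)$, every network within $\varepsilon$ of $f$ has $\Omega(\varepsilon^{-m}/\log(1/\varepsilon))$ nonzero weights, whatever $K$ and $C$ are.*

*Proof.* We use Jackson's theorem (Newman and Shapiro, 1964): on a ball of radius $R$, a 1-Lipschitz function is within $O(R/D)$ of a polynomial of degree at most $D$. If the function is invariant, averaging makes the polynomial invariant. Every $f\in\mathrm{Lip}(\Omega)$ extends to an element of $\mathrm{Lip}(\mathcal X)$ by $X\mapsto\inf_{Y\in\Omega}(f(Y)+\|X-Y\|)$.

**Upper bound on $\mathbb S$.** Subtract a constant so that $|f|\le2$. Apply Jackson's theorem with $D\asymp1/\varepsilon$, and then the invariant case of Proposition A.2 with $\xi=1/D$. There are $O(D^m)$ blocks, each with $O(1)$ layers and $O(1)$ nonzero weights.

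**Upper bound on $\mathbb B$.** Put $z=\|X\|^2$. For positive integers $k$ and $1/\delta$, define
$$\chi_{k,\delta}(z)=\Pr\big[\mathrm{Binomial}(8k/\delta,z)\ge k\big].$$
This polynomial has degree at most $8k/\delta$, is divisible by $z^k$, and maps $[0,1]$ into $[0,1]$. By Chernoff's bounds, it is at most $e^{-k}$ for $z\le\delta/100$, and at least $1-e^{-k}$ for $z\ge\delta$.

*Splitting into scales.* Let $D=2^d\asymp1/\varepsilon$, and let $k_0\ge D^2$ be an integer to be chosen. For $0\le i\le d$, put
$$\delta_i=4^{-i},\qquad D_i=2^{d-i+1},\qquad\chi_i=\chi_{k_0,\delta_i},\qquad\omega_i=\chi_i-\chi_{i-1},$$
with $\chi_{-1}=0$. The $\omega_i$ are nonnegative and sum to $\chi_d\le1$. Moreover, $\omega_i\le e^{-k_0}$ outside $[\delta_i/100,4\delta_i]$.

Assume $f(0)=0$. Choose an invariant polynomial $p_i$ of degree at most $D_i$ with $|f-p_i|=O(1/D)$ on $\{z\le4\delta_i\}$. Let $p_{i,s}$ be its homogeneous part of degree $2s$. Restrict to lines through $0$, and use the coefficient bounds for polynomials bounded on an interval. This gives $|p_{i,s}|\le O(2^i)^{D_i}=e^{O(D)}$ on $\mathbb S$. Since $|f|\le1/D$ for $z\le\delta_d$, it follows that on $\mathbb B$
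$$f-\sum_i\omega_ip_i=(1-\chi_d)f+\sum_i\omega_i(f-p_i)=O(1/D).$$
It remains to approximate the $O(D)$ functions $z^s\omega_i(z)p_{i,s}(\hat X)$.

*The backbone.* Start with $k_0$ trivial blocks of length 2. For $i=0,\dots,d$ in turn, append the blocks given by the invariant case of Proposition A.2, with degree $D_i$ and $\xi=e^{-D^2}$. Denote their partial products by $y_{i,t}$.

Before each of these blocks, insert a run of trivial blocks of length 2. If a run in stage $i$ starts at order $2k$, it ends at order $2k'$, where $k'=809\cdot4^ik$. This backbone does not depend on $f$. Each block of stage $i$, together with its run, multiplies the order by $O(4^i)$. Therefore
$$\log K\le\log(2k_0)+\sum_iO\big((i+1)D_i^m\big)=\log k_0+O(D^m).$$

*The error.* The run before block $t$ of stage $i$ has the features
$$z^l\,Q_i(\hat X)\,y_{i,t}(\hat X),\qquad k\le l\le k',$$
where $Q_i=1+O(d\xi)$ comes from the earlier stages. The polynomial $z^s\omega_i\chi_{k,\delta_i/100}$ involves only these powers of $z$. It is within $e^{-k_0}$ of $z^s\omega_i$ on $[0,1]$. By Proposition A.2(b), we can thus approximate $z^s\omega_i(z)p_{i,s}(\hat X)$ with error
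$$e^{O(D)}\big(d\xi+e^{-k_0}\xi^{-(2D)^c}\big).$$
For a suitable $k_0=D^{O(1)}$, these errors sum to $o(1/D)$. Then $\log K=O(D^m)$.

**Test functions.** The Gram matrices of clouds in $\mathbb S$ contain an $m$-dimensional manifold. The Gram map is Lipschitz on $\mathbb S$, and $S_n$ is finite. So for each $J$ there are $Z_1,\dots,Z_J\in\mathbb S$ whose orbits are at mutual distance at least $2\tau$, with $\tau\asymp J^{-1/m}$ and $\tau\le1$. For $v\in\{\pm1\}^J$, the function
$$f_v(X)=\sum_iv_i\max\big(0,\tau-\operatorname{dist}(X,GZ_i)\big)$$
lies in $\mathrm{Lip}(\mathbb S)$ and satisfies $f_v(Z_i)=\tau v_i$. Also $\frac12\|X\|f_v(\hat X)\in\mathrm{Lip}(\mathbb B)$.

**Lower bound on $\mathbb S$.** Take $J=2K$. The values of the averaged features at the $Z_i$ span a subspace of $\mathbb R^J$ of dimension at most $J/2$. A random sign vector has mean squared distance at least $J/2$ from this subspace. Hence $\varepsilon\ge\tau/\sqrt2=\Omega(K^{-1/m})$.

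**Lower bound on $\mathbb B$.** Take $J=\lceil\log(K(K+2))\rceil$. On the rays $xZ_i$, with $0\le x\le1$, the averaged feature $\psi_k$ becomes $x^kh_k$ for some $h_k\in\mathbb R^J$. The target $\frac12\|X\|f_v(\hat X)$ becomes $\frac\tau2xv$.

Put $\Theta_{-2}=I$, and for $k=0,2,\dots,K$ define
$$\Theta_k(s)=\Big(I-P_k+\frac{s-k}{s+k+1}P_k\Big)\Theta_{k-2}(s),$$
where $P_k$ is the orthogonal projection onto the span of $\Theta_{k-2}(k)h_k$. The matrix $\Theta=\Theta_K$ is bounded and analytic for $\operatorname{Re}s>-1/2$, and unitary on the boundary line. It satisfies $\Theta(k)h_k=0$ for all $k$. Since each $P_k$ has rank at most one,
$$|\det\Theta(1)|\ge\prod_{k=0,2,\dots,K}\frac{|k-1|}{k+2}\ge\frac1{K(K+2)}\ge e^{-J}.$$
The mean of $\|\Theta(1)v\|^2$ over sign vectors is $\|\Theta(1)\|_F^2\ge J|\det\Theta(1)|^{2/J}$. So we can choose $v$ such that $u=\Theta(1)v$ has norm at least $\sqrt J/e$.

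By the Paley–Wiener theorem, $g\mapsto\int_0^1g(x)x^s\,dx$ is an isometry from $L^2([0,1];\mathbb C^J)$ onto the Hardy space of this half-plane. It sends $xu$ to $u/(s+2)$. Let $g$ be the function whose transform is $\Theta(s)^Tu/(s+2)$. Then
$$\|g\|=\frac{\|u\|}{\sqrt3},\qquad\int_0^1g\cdot x^kh_k\,dx=0,\qquad\int_0^1g\cdot xv\,dx=\frac{\|u\|^2}3.$$
So $xv$ is at $L^2$ distance at least $\sqrt J/(e\sqrt3)$ from the span of the features. It follows that $\varepsilon\ge\tau/(2e\sqrt3)=\Omega((\log K)^{-1/m})$.

**Lower bound on nonzero weights.** Choose $J\asymp\varepsilon^{-m}$ with $\tau>\varepsilon$. Suppose that every $f_v$ is approximated with at most $P\le J$ nonzero weights. Then $U^{(k)}=0$ for $k>P$, and the nonzero weights involve at most $2P$ channels. So we may assume $K\le P+2$ and $C\le2P+1$. This leaves $P^{O(P)}$ choices for the positions of the nonzero weights.

For each choice, the outputs at $Z_1,\dots,Z_J$ are polynomials of degree at most $P$ in $P$ variables. By Warren (1968), $J\ge P$ polynomials of degree at most $\Delta$ in $P$ variables have at most $(4e\Delta J/P)^P$ strict sign patterns. All $2^J$ patterns must occur, so $2^J\le P^{O(P)}(4eJ)^P$. Hence $P=\Omega(J/\log J)$. ∎

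### Expressing all polynomials

The upper bound in Theorem 3.3 needs one more lemma. Let $\Sigma$ symmetrize all indices of a tensor except the first two. On $\mathcal T_\ell$ with $\ell\le3$, it is the identity.

**Lemma B.2.** *The $O(3)$-invariant bilinear forms on $\mathcal T_{k'}\times\mathcal T_{k''}$ are spanned by the forms*
$$\langle\Sigma\sigma'\Lambda'u',\ \Sigma\sigma''\Lambda''u''\rangle,\tag{4}$$
*where $\Lambda',\Lambda''$ are compositions of contractions into a common $\mathcal T_\ell$, and $\sigma',\sigma''$ permute indices.*

*Proof.* By (F1), the invariant forms are spanned by pairings of the indices. A pairing with $\ell$ pairs joining the two arguments has the form $\langle\Lambda'u',\sigma\Lambda''u''\rangle$. We induct on $\ell$, the case $\ell\le3$ being immediate.

On the traceless tensors in $\mathcal T_\ell$, the group $S_\ell$ acts only through Young diagrams whose first two columns have total length at most 3 (Weyl, 1939, Chapter V). For $\ell\ge4$, these are the trivial and standard representations, and $\Sigma$ is nonzero on both. So the two-sided ideal of $\mathbb R[S_\ell]$ generated by $\Sigma$ contains an element $e$ that fixes every traceless tensor.

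The operator $I-e$ vanishes on the common kernel of the contractions. Hence $I-e=\sum_{a<b}A_{ab}C_{a,b}$ for linear maps $A_{ab}$, which we make equivariant by averaging. Insert $I=e+\sum A_{ab}C_{a,b}$ in front of $\Lambda'u'$. Since $\Sigma$ is an orthogonal projection, the term containing $e$ is a combination of forms (4). By (F1), the other terms are combinations of pairings with at most $\ell-2$ joining pairs. ∎

*Proof of Theorem 3.3.* We use the Tauberian theorem of Hardy and Ramanujan (1917). If $a_k\ge0$ and $\log\sum_ka_ke^{-kt}\sim At^{-3}$ as $t\downarrow0$, then
$$\log\sum_{k\le K}a_k\sim\tfrac43(3A)^{1/4}K^{3/4}.$$
The moment $M_k$ has $d_k=\binom{k+2}2$ distinct entries, to which we give weight $k$. Let $Z(K)$ count the formal monomials of weight at most $K$ in the entries of $M_2,M_3,\dots$. By dominated convergence,
$$\log\prod_{k\ge2}(1-e^{-kt})^{-d_k}=\sum_{l\ge1}\frac1l\sum_{k\ge2}d_ke^{-klt}\sim\zeta(4)t^{-3}.$$
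Since $3\zeta(4)=\pi^4/30$, we obtain $\log Z(K)\sim2\kappa K^{3/4}$.

**Lower bound.** Consider the centered cloud $\{-K,\dots,K\}^3$. A polynomial of degree at most $K$ whose gradient vanishes on this grid is constant. So the differential of $(M_1,\dots,M_K)$ on $\mathbb R^{3\times n}$ is onto at this cloud. For this $n$, the distinct entries of $M_2,\dots,M_K$ are therefore algebraically independent on $\mathcal X$.

For $k\equiv2,3\pmod4$ with $k\le K-2$, put $M_k'=C_{1,2}M_{k+2}$. The trace maps symmetric tensors onto symmetric tensors, so the distinct entries of all these $M_k$ and $M_k'$ are algebraically independent.

Give the entries of these $M_k$ the weight $k+2$, and let $\mathcal E$ be the space of polynomials in them of weight at most $K/2$. The count above, with $A=\zeta(4)/2$ and with $K/2$ in place of $K$, gives $\log\dim\mathcal E\sim\kappa K^{3/4}$.

The map $p\otimes q\mapsto p(M)q(M')$ embeds $\mathcal E\otimes\mathcal E$ equivariantly in the permutation invariant polynomials of degree at most $K$. The representation $\mathcal E$ of $O(3)$ has $O(K)$ irreducible types, each of dimension $O(K)$. If their multiplicities are $\nu_i$, then by the Cauchy–Schwarz inequality
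$$\dim(\mathcal E\otimes\mathcal E)^{O(3)}=\sum_i\nu_i^2\ge\frac{(\dim\mathcal E)^2}{O(K^3)}=e^{(2\kappa-o(1))K^{3/4}}.$$
The class $\mathcal F(K,C)$ is a polynomial image of $O(C^2K^3)$ parameters, so it contains no linear space of larger dimension. Thus $\log C(K)\ge(\kappa-o(1))K^{3/4}$.

**Upper bound.** Up to the order of the moments, there are $e^{O(\sqrt K)}$ tensors (1) of order at most $K$. We give each its own channels, and add the results in the last linear layer. So fix one of them,
$$X_j^{\otimes s}\otimes M_2^{\otimes\mu_2}\otimes\dots\otimes M_K^{\otimes\mu_K}\in E_1\otimes E_2\otimes\dots\otimes E_K,$$
where $E_1=\operatorname{Sym}^s\mathbb R^3$ and $E_i=\operatorname{Sym}^{\mu_i}(\operatorname{Sym}^i\mathbb R^3)$ for $i\ge2$. We must compute an arbitrary combination of its complete contractions.

*Splitting the tensor.* We have $\prod_i\dim E_i\le O(K^2)Z(K)$. Since $\mu_i\le K/i$, we also have
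$$\log\dim E_i=O\big(\min(i^2,K/i)\log K\big)=O(K^{2/3}\log K).$$
Cut the product at the first place where its dimension reaches the square root of the total. The tensor becomes $u'\otimes u''\in E'\otimes E''$, with
$$\dim E',\ \dim E''\le e^{(\kappa+o(1))K^{3/4}}.$$

Expand the desired combination by Lemma B.2. The operator $\Sigma\sigma'$ depends only on which indices $\sigma'$ moves to the first two places. Grouping the terms by $\ell$ and by these indices gives $O(K^3)$ groups.

Fix one group. The image of $\Sigma$ has dimension $O(K^2)$. So the restrictions to $E'$ of the maps $\Sigma\sigma'\Lambda'$ are spanned by at most $\nu$ of them, where $\nu=O(K^2)\max(\dim E',\dim E'')$. The same holds for the maps $\Sigma\sigma''\Lambda''$ on $E''$. The group therefore sums to
$$\sum_{a,b=1}^\nu\gamma_{ab}\,\langle\Sigma\sigma'\Lambda_a'u',\ \Sigma\sigma_b''\Lambda_b''u''\rangle\tag{5}$$
for some matrix $\gamma$.

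*Computing (5) with $\nu$ channels.*

1. Every channel builds $u'\otimes u''$ and passes it to the descending path at its own order.
2. Channel $a$ applies the contractions of $\Lambda_a'$. This takes the same number of layers for every $a$.
3. The linear layer at the resulting order applies $\gamma$. Channel $b$ now holds $\big(\sum_a\gamma_{ab}\Lambda_a'u'\big)\otimes u''$.
4. Channel $b$ applies $\Lambda_b''$. It then contracts the at most two pairs of indices that $\sigma'$ and $\sigma_b''$ move to the first two places.
5. Each remaining layer sums the contractions of the first surviving index on the left with each surviving index on the right.

Step 5 sums over all bijections between the remaining left and right indices. This is the inner product of the symmetrizations, up to a factorial that we absorb into $\gamma$. The channels therefore sum to (5).

In total we have used $e^{O(\sqrt K)}\,O(K^3)\,\nu\le e^{(\kappa+o(1))K^{3/4}}$ channels. ∎
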